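# Sharp Rates for Q-Learning with Stable Infinite-Dimensional Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang (2026b) introduced two Q-learning recursions that estimate a coefficient field on a compact latent space from one Markovian trajectory. Let $H=1/(1-\gamma)$, let $t$ be the mixing time and $c_\wedge$ the coverage constant, and let $\mathcal N$ be the latent covering number at resolution about $1/n$. The known bounds on the squared errors have leading orders $t^2H^5\log\mathcal N/(c_\wedge^3n)$ and $t^2H^5\log\mathcal N/(c_\wedge^2n)$. Under the same assumptions, we show that both errors split into two terms. The first has squared order $\widetilde O(tH^4/(c_\wedge n))$ and, for finite action sets, does not depend on the latent entropy. The second is an entropy integral with a smaller power of $H$, needed only for uniformity over latent coordinates. This yields rates on latent spaces where the earlier bounds do not tend to zero. We prove that both terms are sharp for these recursions, up to logarithms. Replaying the trajectory saves a further factor $H$ in squared error, and we prove that the resulting rate is minimax optimal up to logarithms.

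## 1 Introduction

Value-based reinforcement learning in large spaces requires function approximation, which can destroy the Bellman contraction. Wang (2026b) preserves the contraction by composing the Bellman operator $\mathcal T$ with two averaging maps. A reconstruction map $\Phi$ turns a field $\theta$ on a latent space $\mathbb L$ into a Q-function, and a compression map $\mathrm K$ goes back. Two stochastic approximation (SA) algorithms, one unnormalized and one normalized, estimate the fixed point $\theta^*$ of $\mathrm K\mathcal T\Phi$. Their analysis controls the noise on a fine net of $\mathbb L$ and propagates its largest value through the Bellman dynamics.

We show that most of this noise is never propagated. An error at a latent coordinate affects later updates only if $\Phi$ reads that coordinate at a visited state. By mixing, the visited states are almost independent of the location of large errors. Only the maximization over actions can search for them. We measure its ability to do so by a *branching number*, which is at most the number of actions.

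For finite spaces with $2\le|\mathbb A|\le|\mathbb L|$, the sample sizes for sup-norm error $\varepsilon$ compare as follows. Step-size parameters are taken of the smallest admissible order, and factors logarithmic in the sample size and confidence level are omitted.

| Method | Wang (2026b) | This paper |
|---|---|---|
| Unnormalized SA | $\dfrac{t^2H^5\log\lvert\mathbb L\rvert}{c_\wedge^3\varepsilon^2}$ | $\dfrac{t(H^4\log\lvert\mathbb A\rvert+H^3\log\lvert\mathbb L\rvert)}{c_\wedge\varepsilon^2}$, sharp for small $\varepsilon$ |
| Normalized SA | $\dfrac{t^2H^5\log\lvert\mathbb L\rvert}{c_\wedge^2\varepsilon^2}$ | the same, sharp for small $\varepsilon$ |
| Replay | not studied | $\dfrac{t(H^3\log\lvert\mathbb A\rvert+H^2\log\lvert\mathbb L\rvert)}{c_\wedge\varepsilon^2}$, minimax |

The upper bounds cover every compact latent space and also continuous actions. When the latent entropy grows like $\epsilon^{-p}$ with $p\ge1$, the earlier bounds do not tend to zero. For finite action sets we obtain $\widetilde O(n^{-1/2})$ when $p<2$, and the optimal order $n^{-1/p}$ when $p>2$.

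### 1.1 Literature Review

**Stable approximation in general spaces.** Nonexpansive approximation goes back to Gordon (1995). The framework of Wang (2026b), which builds on Q-measure-learning (Wang, 2026a), is the closest work, and its Theorems 1 and 2 are the best guarantees we know in this setting. Shah and Xie (2018) and Zhao and Lai (2023) study nearest-neighbor methods under smoothness of the model. Our replay estimator is a form of kernel-based reinforcement learning (Ormoneit and Sen, 2002). Rust (1997) showed that sampling can remove dimension dependence in planning with finitely many actions; Bray (2022) discusses the restrictions this requires.

**Tabular Q-learning.** The minimax horizon dependence is cubic (Azar et al., 2013), while that of Q-learning is quartic because of maximization bias (Li et al., 2024). Peng (2026) proves the sample bound $\widetilde O(H^4/(\mu_{\min}\varepsilon^2))$ plus an additive hitting time, for constant step sizes. That proof uses deterministic Bellman envelopes and the quadratic variance certificate $2HQ^*-(Q^*)^2$. Our barrier in Section 5.2 is an explicit version of these two ideas; monotone comparison also appears in Wainwright (2019).

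These tabular arguments take a union bound over coordinates and use that the noise at the fixed point is a martingale difference. The latter property fails here. Peng's bound remains better for tables, but Theorem 3 shows that a multiplicative factor $t$ is unavoidable in the present framework. Duan and Wainwright (2022) found a related interaction between mixing and misspecification in policy evaluation.

**Concentration and lower bounds.** We use a Bernstein inequality of the type in Paulin (2015), chaining (Dudley, 1967), and the moment-matching method of Lepski et al. (1999) and Cai and Low (2011). The branching number is a smoothed Shtarkov sum (Shtarkov, 1987).

## 2 Markov Decision Processes and Stable Approximation

We use the setting of Wang (2026b). The state space $\mathbb X$ and action space $\mathbb A$ are compact subsets of Euclidean spaces, possibly finite, and $\mathbb Z=\mathbb X\times\mathbb A$. A Markovian behavior policy generates a chain $Z_k=(X_k,A_k)$ with kernel $P_b$ and any initial law. Rewards are $R_{k+1}=F_{k+1}(Z_k,X_{k+1})$, where the $F_k$ are i.i.d. random functions, independent of the chain and bounded by one in absolute value. Fix $\gamma\in(0,1)$ and put

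$$H=\frac1{1-\gamma},\qquad \mathcal Tq(z)=E\Big[R_1+\gamma\max_aq(X_1,a)\,\Big|\,Z_0=z\Big].$$

**Assumption 1.** The mean reward is continuous and the controlled transition kernel is weakly continuous.

**Assumption 2 (Mixing).** The chain has an invariant law $\mu_b$, and $t\ge1$ is an integer with $\sup_z\|P_b^t(z,\cdot)-\mu_b\|_{\rm TV}\le1/2$.

Here $\|\cdot\|_{\rm TV}$ is the total mass norm. By submultiplicativity, for integers $j\ge1$,

$$\sup_z\|P_b^k(z,\cdot)-\mu_b\|_{\rm TV}\le2^{-j}\qquad(k\ge jt).\tag{2.1}$$

Let $(\mathbb L,\rho)$ be a compact metric space with a probability measure $\nu$. For measurable $\phi:\mathbb Z\times\mathbb L\to\mathbb R_+$ and $\kappa:\mathbb L\times\mathbb Z\to[0,1]$, set

$$\Phi(z,d\ell)=\phi(z,\ell)\nu(d\ell),\qquad c(\ell)=\int\kappa(\ell,z)\mu_b(dz),\qquad \mathrm Kq(\ell)=\frac{\int\kappa(\ell,z)q(z)\mu_b(dz)}{c(\ell)}.$$

**Assumption 3 (Stable kernels).** We have $\Phi(z,\mathbb L)\le1$ and $c(\ell)\ge c_\wedge>0$. Each $\kappa(\cdot,z)$ is $L_\kappa$-Lipschitz, and $\Phi$ maps $C(\mathbb L)$ into $C(\mathbb Z)$.

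Write $\|\cdot\|$ for the sup norm. The map $\mathrm K\mathcal T\Phi$ is a $\gamma$-contraction of $\Theta=\{\theta\in C(\mathbb L):\|\theta\|\le H\}$. Let $\theta^*$ be its fixed point, $q^*=\Phi\theta^*$ and $V^*(x)=\max_aq^*(x,a)$. We study the estimation of $\theta^*$ and $q^*$. The separate representation error obeys $\|Q^*-q^*\|\le H\|Q^*-\Phi\mathrm KQ^*\|$ (Wang, 2026b, Proposition 3.1).

The transitions $O_k=(Z_k,R_{k+1},Z_{k+1})$ form a Markov chain, whose invariant law we denote by $\mu$. Put

$$\kappa_k(\ell)=\kappa(\ell,Z_k),\qquad Y_k(\theta)=R_{k+1}+\gamma\max_a\Phi\theta(X_{k+1},a),\qquad Y_k^*=Y_k(\theta^*).$$

We write $\kappa_\ell$ and $Y^*$ for the corresponding functions of one transition. Then $|Y_k(\theta)|\le H$ on $\Theta$, and the fixed-point equation reads

$$\mu\big(\kappa_\ell\,(Y^*-\theta^*(\ell))\big)=0.\tag{2.2}$$

Throughout, $C$ and the constants implicit in $\gtrsim$ are absolute.

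## 3 Two Algorithms and Two Complexity Measures

### 3.1 The Algorithms

Fix $\alpha>0$ and an integer $n_0\ge1$, and write $\bar k=k+n_0$. Both algorithms of Wang (2026b) have the form

$$\theta_{k+1}(\ell)=\theta_k(\ell)+\alpha_k(\ell)\kappa_k(\ell)\big(Y_k(\theta_k)-\theta_k(\ell)\big).\tag{3.1}$$

Let $\hat c_k=(k+1)^{-1}\sum_{j\le k}\kappa_j$ and $\tilde c_k=\hat c_k\vee c_\wedge$. The unnormalized and normalized gains, with their exponents $\lambda$, are

$$\text{(U)}\quad\alpha_k(\ell)=\frac{\alpha}{\bar k+1},\quad\lambda=\frac{\alpha c_\wedge}H;\qquad\qquad\text{(N)}\quad\alpha_k(\ell)=\frac{\alpha}{(\bar k+1)\tilde c_k(\ell)},\quad\lambda=\frac{4\alpha}{5H}.$$

**Assumption 4 (Step sizes).** We have $\theta_0\in\Theta$ and $\lambda\ge1$. Also $n_0\ge\alpha$ for (U), and $n_0\ge\alpha/c_\wedge$ for (N).

Thus $\alpha_k\kappa_k\le1$, so all iterates stay in $\Theta$.

### 3.2 Branching Number and Entropy Integral

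We use the pseudometric $\rho_\kappa(\ell,\ell')=\sup_z|\kappa(\ell,z)-\kappa(\ell',z)|$, which is at most $L_\kappa\rho(\ell,\ell')$. Let $\mathcal N(\mathbb S,\epsilon)$ be the least number of closed $\rho_\kappa$-balls of radius $\epsilon$ that cover $\mathbb S\subseteq\mathbb L$. Let $B^\epsilon=\{\ell:\rho_\kappa(\ell,B)\le\epsilon\}$.

**Definition 1 (Branching number).** For $\mathbb D\subseteq\mathbb Z$, let $\Lambda(\mathbb D,\epsilon)$ be the infimum of $1\vee\pi(\mathbb L)$ over finite measures $\pi$ such that

$$\Phi(z,B)\le\pi(B^\epsilon)+\epsilon\qquad\text{for all }z\in\mathbb D\text{ and Borel }B\subseteq\mathbb L.$$

The branching number is $\Lambda(\epsilon)=\sup_x\Lambda(\{x\}\times\mathbb A,\epsilon)$.

**Proposition 3.1.** We have

$$\Lambda(\epsilon)\le|\mathbb A|,\qquad \Lambda(\epsilon)\le\Lambda(\mathbb Z,\epsilon)\le\min\{\mathcal N(\mathbb L,\epsilon),\,1\vee\sup\phi\}.$$

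Also $\Lambda(\epsilon)\le M$ if, for each $x$, the family $\{\Phi((x,a),\cdot):a\in\mathbb A\}$ contains a total-variation $\epsilon$-net of size $M$.

*Proof.* For the bounds $|\mathbb A|$ and $M$, let $\pi$ be the sum of the measures in the family or in its net. For the other two, take counting measure on an $\epsilon$-net of $\mathbb L$, or $(\sup\phi)\nu$. ∎

**Definition 2 (Entropy integral).** For nonempty $\mathbb S\subseteq\mathbb L$ and $s>0$, the truncated Dudley integral, in dyadic form, is

$$\mathcal R(\mathbb S,s)=\inf_{J\ge0}\bigg\{\frac{2^{-J}}{\sqrt{c_\wedge}}+\frac1{\sqrt s}\sum_{j=0}^J2^{-j}\sqrt{\log\mathcal N(\mathbb S,2^{-j}\sqrt{c_\wedge})}\bigg\}.$$

It vanishes for singletons and tends to zero as $s\to\infty$. Moreover, $\mathcal R(\mathbb S,s/r)\le\sqrt r\,\mathcal R(\mathbb S,s)$ for $r\ge1$.

## 4 Convergence Rate of the Two Algorithms

Fix $\delta\in(0,1)$, a set $\mathbb D\subseteq\mathbb Z$, a nonempty set $\mathbb S\subseteq\mathbb L$, and deterministic resolutions $\epsilon_n\in[1/n,1]$. The default choice is $\epsilon_n=1/n$. Define

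$$\Lambda_n=\Lambda(\epsilon_n)\vee\Lambda(\mathbb D,\epsilon_n),\qquad L_n=\log\frac{3n\Lambda_n}\delta+n\epsilon_n,\qquad s_n=\frac{c_\wedge(n+n_0)}{\lambda Ht}.$$

**Theorem 1 (Finite-time convergence of both recursions).** Suppose Assumptions 1–4 hold, and let

$$\mathcal E_n=2H\Big(\frac{2n_0}{n+n_0}\Big)^{\lambda}+C\sqrt{\frac{\lambda\,t\,H^4L_n}{c_\wedge(n+n_0)}}.$$

For either algorithm, with probability at least $1-\delta$, the following hold for all $n\ge1$:

$$\sup_{z\in\mathbb D}|\Phi\theta_n(z)-q^*(z)|\le\mathcal E_n,\tag{4.1}$$

$$\sup_{\ell\in\mathbb S}|\theta_n(\ell)-\theta^*(\ell)|\le\mathcal E_n+CH\,\mathcal R(\mathbb S,s_n).\tag{4.2}$$

Suppose $\mathbb A$ is finite, and take $\mathbb D=\{x\}\times\mathbb A$ and $\mathbb S=\{\ell\}$. Then $L_n\le2\log(3n|\mathbb A|/\delta)$ and $\mathcal R=0$. So the error at any fixed state or coordinate has a bound with no covering number and no smoothness constant.

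For a direct comparison with earlier work, take $\mathbb S=\mathbb L$, use $\Lambda_n\le\mathcal N(\mathbb L,1/n)$, and choose $2^{-J}\sqrt{c_\wedge}\in[1/n,2/n)$. This gives

$$\|\theta_n-\theta^*\|\le2H\Big(\frac{2n_0}{\bar n}\Big)^\lambda+C\sqrt{\frac{\lambda tH^4\log(3n\,\mathcal N(\mathbb L,1/n)/\delta)}{c_\wedge\bar n}},\tag{4.3}$$

the cases $n<n_0$ and $c_\wedge n<1$ being trivial. The nets in Wang (2026b) have $\rho$-radius below $1/(nL_\kappa)$, so they have at least $\mathcal N(\mathbb L,1/n)$ points for every admissible metric. Hence even (4.3) divides the squared leading coefficient by $tH/c_\wedge^2$ for (U) and by $tH/c_\wedge$ for (N).

*Remark 1.* Our confidence term contains $\log n$ where the earlier one contains $\log\log n$. This is absorbed whenever $\mathcal N(\mathbb L,1/n)$ grows at least like a power of $n$. For a fixed finite latent space it is a logarithmic loss.

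**Corollary 1.1 (Finite, Euclidean and nonparametric latent spaces).** Under Assumptions 1–4, $\|\theta_n-\theta^*\|\to0$ almost surely. For $\mathbb S=\mathbb L$, the term $\mathcal R(\mathbb L,s_n)$ in (4.2) may be replaced by:

1. $\sqrt{\log|\mathbb L|/s_n}$, if $\mathbb L$ is finite;
2. $\sqrt{d\log(2+\mathcal D/\sqrt{c_\wedge})/s_n}$, if $\mathcal N(\mathbb L,\epsilon)\le(1+\mathcal D/\epsilon)^d$;
3. $C_p(\mathcal D/\sqrt{c_\wedge})^{p/2}s_n^{-1/2}$, if $\log\mathcal N(\mathbb L,\epsilon)\le(\mathcal D/\epsilon)^p$ with $p<2$;
4. $C_p\mathcal Dc_\wedge^{-1}(c_\wedge/s_n)^{1/p}$, under the same condition with $p>2$.

*Proof.* For convergence, let $\epsilon_n\to0$ so slowly that $\log\mathcal N(\mathbb L,\epsilon_n)=o(n)$. Then $L_n=o(n)$, and $\delta$ is arbitrary. In cases 1–3, let $J\to\infty$. In case 4, choose $2^{-J}\sqrt{c_\wedge}$ within a factor two of $\mathcal D(c_\wedge/s_n)^{1/p}$. If that number exceeds $\sqrt{c_\wedge}$, use $\|\theta_n-\theta^*\|\le2H$. ∎

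## 5 Proof of Theorem 1

It suffices to treat one fixed $n$. Indeed, replacing $\delta$ by $\delta/(2n^2)$ permits a union bound and multiplies $L_n$ by at most three. Write $\epsilon=\epsilon_n$. The proof has four steps.

1. Show that the visited states put almost no weight on coordinates with atypical noise.
2. Build a barrier around $\theta^*$ on the remaining coordinates.
3. Compare the iterates with the barrier on a time window.
4. Iterate over windows of doubling length.

Only the first step is probabilistic. All intervals below are intervals of integers, possibly empty.

### 5.1 Regular Coordinates

For a function $h$ of one transition, put $\Sigma_I(h)=\sum_{k\in I}(h(O_k)-\mu h)$.

**Definition 3.** A coordinate $\ell$ is *$T$-regular* on an interval $J\subseteq[0,n)$ if

$$\big|\Sigma_I(\kappa_\ell f(Y^*))\big|\le\sqrt{T|I|\,\mu\big(\kappa_\ell f(Y^*)^2\big)}+T\|f\|\tag{5.1}$$

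for every interval $I\subseteq J$ and every polynomial $f$ of degree at most two. Here $\|f\|=\max_{[-H,H]}|f|$.

For a large absolute constant $C_1$, set

$$u=C_1L_n,\qquad \tau=t\lceil2u\rceil,\qquad T_0=256tu,\qquad T=38T_0.$$

Then $3\tau\le T_0$ and $256n\epsilon\le T_0$. By (2.1), the chain is within $e^{-u}$ of stationarity after $\tau$ steps. Let $\mathbb G$ be the random set of coordinates that are $T$-regular on $[0,n)$.

**Lemma 1 (Irregular coordinates are rarely read).** With probability at least $1-\delta/2$,

$$\Phi(z,\mathbb G^c)\le4\epsilon\qquad\text{for all }z\in\mathbb D\cup\big(\{X_1,\dots,X_n\}\times\mathbb A\big).\tag{5.2}$$

*Proof.* **A fixed state.** Suppose first that the chain is stationary. For fixed $\ell$ and $I$, the right side of (5.1), with $T_0$ in place of $T$, is a norm on the three-dimensional space of quadratics. By Auerbach's lemma, there is a basis of unit vectors in which every coefficient of a vector is bounded by its norm. Apply the Bernstein inequality of Lemma 6 (Appendix A) to the three basis elements, and sum over $I$. This gives

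$$P(\ell\text{ is not }9T_0\text{-regular on }J)\le6n^2e^{-u}.\tag{5.3}$$

Consider (5.1) with a parameter $T'\ge8n\epsilon$, and move $\ell$ by at most $2\epsilon$ in $\rho_\kappa$. The left side changes by at most $4n\epsilon\|f\|$, and the right side by at most $\sqrt{2T'n\epsilon}\,\|f\|$. So every point within $2\epsilon$ of a $T'$-regular point is $2T'$-regular.

Let $B_J$ be the set of coordinates that are not $18T_0$-regular on $J$. Then no point of $B_J^\epsilon$ is $9T_0$-regular. Let $\mathbb D'$ be $\mathbb D$ or a fixed set $\{x\}\times\mathbb A$, and choose $\pi$ in Definition 1 with mass at most $2\Lambda_n$. By (5.3), Fubini's theorem and Markov's inequality,

$$P\Big(\sup_{z\in\mathbb D'}\Phi(z,B_J)>2\epsilon\Big)\le12\Lambda_nn^3e^{-u}.\tag{5.4}$$

The supremum is measurable: $B_J$ is open, so $\Phi(\cdot,B_J)$ is lower semicontinuous and a countable dense set of $z$ suffices.

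**A visited state.** Now allow any initial law. For $1\le k\le n$, put $J_1=[\tau,k-\tau)$ and $J_2=[k+\tau,n)$. Each block is separated by $\tau$ steps from times $0$ and $k$. Hence, for $i=1,2$, the law of $(X_k,(O_j)_{j\in J_i})$ is within $2e^{-u}$ of a product law whose second factor is stationary. Under that product law we may condition on $X_k$. Thus (5.4) holds for $J=J_i$, and for $\mathbb D'$ equal to $\{X_k\}\times\mathbb A$ or $\mathbb D$, after adding $2e^{-u}$ to its right side.

At most $3\tau$ indices lie outside $J_1\cup J_2$, and each contributes at most $2\|f\|$ to the left side of (5.1). Splitting an interval along the two blocks therefore shows that $\mathbb G^c\subseteq B_{J_1}\cup B_{J_2}$. The total failure probability is at most $4n(12\Lambda_nn^3+2)e^{-u}\le\delta/2$. ∎

For the prescribed set $\mathbb S$, a cruder estimate suffices. With a large absolute constant $C_2$, put

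$$\omega(s)=C_2\Big(\sqrt{L_n/s}+\mathcal R(\mathbb S,s)\Big).$$

**Lemma 2 (Chaining).** With probability at least $1-\delta/2$,

$$|\Sigma_I(\kappa_\ell h)|\le\omega(s)\big(c(\ell)|I|+ts\big)\tag{5.5}$$

for all $\ell\in\mathbb S$, all intervals $I\subseteq[0,n)$, both $h\in\{1,Y^*/H\}$, and all $s$ with $\omega(s)\le1$.

*Proof.* Take minimal nets of $\mathbb S$ with radii $r_j=2^{-j}\sqrt{c_\wedge}$ and sizes $N_j$. Let $\ell_j$ be a point of the $j$th net nearest to $\ell$, and put $u_j=C(L_n+j+\log N_j)$. Note that $\mu(\kappa_{\ell_0}^2)\le4c(\ell)$ and $|\kappa_{\ell_j}-\kappa_{\ell_{j-1}}|\le3r_j$.

Under stationarity, Lemma 6 and a union bound give, with probability at least $1-\delta/4$, for all $\ell,I,h$ and $j\ge1$,

$$|\Sigma_I(\kappa_{\ell_0}h)|\le C\big(\sqrt{tu_0c(\ell)|I|}+tu_0\big),\qquad|\Sigma_I((\kappa_{\ell_j}-\kappa_{\ell_{j-1}})h)|\le Cr_j\sqrt{tu_j|I|}.$$

The remainder after level $J$ is at most $2r_J|I|$. With $M_J=\sqrt{L_n}+\sum_{j\le J}2^{-j}\sqrt{\log N_j}$, summation yields

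$$|\Sigma_I(\kappa_\ell h)|\le C\Big(M_J\sqrt{tc(\ell)|I|}+tM_J^2+2^{-J}c_\wedge^{-1/2}c(\ell)|I|\Big).$$

For a general initial law, discard the first $\tau$ terms. This adds $2\tau\le CtM_J^2$ to the bound and $e^{-u}\le\delta/4$ to the failure probability.

Finally, choose $J$ with $M_J/\sqrt s+2^{-J}c_\wedge^{-1/2}\le2\omega(s)/C_2$, and use $2\sqrt{ts\,c(\ell)|I|}\le ts+c(\ell)|I|$. ∎

From now on we work on the event where (5.2) and (5.5) hold.

### 5.2 A Quadratic Barrier

For $8\epsilon\le\eta\le1/(2H)$, define

$$\psi(y)=y+\eta(4H^2-y^2),\qquad|y|\le H.$$

This function is concave, with $0\le\psi'\le2$ and $0\le\psi(y)-y\le4\eta H^2$. Its curvature produces a negative drift that absorbs the variance term in (5.1).

**Lemma 3 (Barrier).**

(i) Let $\theta\in\Theta$ and $b\ge0$. If $\theta\le\psi(\theta^*)+b+\eta H$ on $\mathbb G$, then

$$Y_k(\theta)\le\psi(Y_k^*)+\gamma b-\eta H\qquad(0\le k<n).$$

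(ii) For $\ell\in\mathbb G$ and every interval $I\subseteq[0,n)$,

$$\sum_{k\in I}\kappa_k(\ell)\big(\psi(Y_k^*)-\psi(\theta^*(\ell))\big)\le2T/\eta.$$

*Proof.* (i) On all of $\mathbb L$ we have $\theta\le\psi(\theta^*)+b+\eta H+2H\mathbf 1_{\mathbb G^c}$. Jensen's inequality gives $\Phi[\psi(\theta^*)]\le\psi(q^*)$; here any missing mass of $\Phi$ is placed at the value $0$, where $\psi(0)\ge0$. By (5.2) and monotonicity of $\psi$,

$$\max_a\Phi\theta(X_{k+1},a)\le\psi(V^*(X_{k+1}))+b+2\eta H.$$

For $|R|\le1$ and $|y|\le H$, convexity gives

$$(R+\gamma y)^2=\big((1-\gamma)HR+\gamma y\big)^2\le H+\gamma y^2.$$

Therefore $R+\gamma\psi(y)\le\psi(R+\gamma y)-3\eta H$, and (i) follows.

(ii) Let $f=\psi-\psi(\theta^*(\ell))$, $e=Y^*-\theta^*(\ell)$ and $\varsigma^2=\mu(\kappa_\ell e^2)$. Then

$$f(Y^*)=(1-2\eta\theta^*(\ell))e-\eta e^2,\qquad|f(Y^*)|\le2|e|,\qquad\|f\|\le2H.$$

By (2.2) and (5.1), the sum is at most

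$$-\eta\varsigma^2|I|+2\sqrt{T\varsigma^2|I|}+2HT\le T/\eta+2HT\le2T/\eta.\qquad∎$$

*Remark 2 (Symmetry).* The proof uses only that $\max_a$ is monotone and commutes with continuous nondecreasing functions. The same is true of $\min_a$. Replacing $(\theta,\theta^*,R,\max)$ by $(-\theta,-\theta^*,-R,\min)$ preserves (3.1), (5.1) and (5.5). Every upper estimate on the error below therefore has a matching lower estimate on the same event.

### 5.3 Within-Window Error Bound

The theorem is trivial for $n<n_0$, so fix $n_0\le m\le n$. For a level $b\in[0,2H]$, put

$$b_k=b\,(\bar m/\bar k)^\lambda,\qquad\hat\alpha=\frac{5\lambda H}{2c_\wedge\bar m}.$$

We need one elementary inequality. For nonnegative weights $w_k$ and real $\xi_k$,

$$\sum_{k=j}^{v-1}w_k\xi_k\le\Big(w_j+\sum_{k=j}^{v-2}(w_{k+1}-w_k)^+\Big)\max_{I\subseteq[j,v)}\sum_{k\in I}\xi_k.\tag{5.6}$$

To prove it, write $w_k=\int_0^\infty\mathbf 1\{w_k>y\}\,dy$ and split each level set into maximal intervals. The number of these intervals integrates to the factor in parentheses.

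**Lemma 4 (Scalar comparison).** Fix $v\in[m,n]$ and a coordinate $\ell$ with $\hat c_k(\ell)\le\frac54c(\ell)$ for $m\le k<n$. Suppose that, for some real numbers $y$ and $\zeta_k$,

$$\theta_m(\ell)\le y+b,\qquad Y_k(\theta_k)\le y+\gamma b_k+\zeta_k\quad(m\le k<v).$$

Then, with the maximum taken over nested intervals,

$$\theta_v(\ell)\le y+b_v+\hat\alpha\max_{I'\subseteq I\subseteq[m,v)}\Big\{\sum_{k\in I}\kappa_k(\ell)\zeta_k+2|\Sigma_{I'}(\kappa_\ell)|\Big\}.\tag{5.7}$$

*Proof.* We omit the argument $\ell$. Both algorithms satisfy $\alpha_kc\ge\lambda H/(\bar k+1)$. Bernoulli's inequality then gives

$$b_k-b_{k+1}\le\lambda b_k/(\bar k+1)\le\alpha_kcb_k/H.$$

Hence $D_k=\theta_k-y-b_k$ satisfies $D_m\le0$ and

$$D_{k+1}\le(1-\alpha_k\kappa_k)D_k+\alpha_k\xi_k,\qquad\xi_k=\kappa_k\zeta_k+(c-\kappa_k)b_k/H.$$

Suppose $D_v>0$, and let $j\in[m,v)$ be the last index with $D_j\le0$. Since $0\le\alpha_k\kappa_k\le1$, we get $D_v\le\sum_{k=j}^{v-1}\alpha_k\xi_k$.

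For the weights $\alpha_k$, the factor in (5.6) is at most $\hat\alpha$. For (U), this holds because the gains decrease. For (N), write

$$\alpha_k=\frac{k+1}{\bar k+1}\cdot\frac{\alpha}{(k+1)\tilde c_k}.$$

The first fraction increases and is at most one, while the second is nonincreasing. So the factor in (5.6) is at most $\alpha/((j+1)\tilde c_j)\le2\alpha/(c_\wedge\bar m)=\hat\alpha$.

A second use of (5.6), with the nonincreasing weights $b_k/H\le2$, bounds $\sum_I(c-\kappa_k)b_k/H$ by $2\max_{I'\subseteq I}|\Sigma_{I'}(\kappa_\ell)|$. ∎

Define $E_k=\sup_{\ell\in\mathbb G\cup\mathbb S}|\theta_k(\ell)-\theta^*(\ell)|$.

**Lemma 5 (One window).** Let $\eta=\sqrt{5\hat\alpha T/H}$ and $\omega=\omega(1/(t\hat\alpha))$. For $m\le v\le n$,

$$E_v\le(\bar m/\bar v)^\lambda E_m+5\eta H^2+16H\omega.\tag{5.8}$$

If $E_k$ is defined using $\mathbb G$ alone, the last term can be omitted.

*Proof.* Since $E_v\le2H$, we may assume $\eta\le1/(2H)$ and, when $\mathbb S$ is included, $\omega\le1/8$. We also have $\eta^2\ge T/n\ge64\epsilon^2$, so Lemma 3 applies. Take $b=E_m$.

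**The denominator.** The bound on $\eta$ and the inequality $\bar m\le2m$ give $20T\le1/\hat\alpha\le\frac45c_\wedge m$. Let $m\le k<n$. On $\mathbb G$, (5.1) with $f=1$ gives $\hat c_k\le(1+\frac15+\frac1{25})c$. On $\mathbb S$, (5.5) gives $\hat c_k\le(1+2\omega)c$. Thus Lemma 4 applies on both sets.

**Regular coordinates.** We claim that

$$\theta_k\le\psi(\theta^*)+b_k+\eta H\quad\text{on }\mathbb G\qquad(m\le k\le n).\tag{5.9}$$

This holds at $k=m$. Suppose it holds for $m\le k<v$, and fix $\ell\in\mathbb G$. By Lemma 3(i), we may use Lemma 4 with

$$y=\psi(\theta^*(\ell)),\qquad\zeta_k=\psi(Y_k^*)-y-\eta H.$$

By Lemma 3(ii), (5.1) with $f=1$, and $\eta H\le1/2$, the expression in braces in (5.7) is at most

$$\frac{2T}\eta-\eta Hc(\ell)|I|+\frac52\Big(\sqrt{Tc(\ell)|I|}+T\Big)\le\frac{2T}\eta+\frac{25T}{16\eta H}+\frac{5T}2\le\frac{5T}\eta.$$

Since $5\hat\alpha T/\eta=\eta H$, the induction closes. In particular, $\theta_v-\theta^*\le b_v+5\eta H^2$ on $\mathbb G$.

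**Prescribed coordinates.** By (5.9) and Lemma 3(i), the targets satisfy $Y_k(\theta_k)\le Y_k^*+4\eta H^2+\gamma b_k$. For $\ell\in\mathbb S$, use Lemma 4 with

$$y=\theta^*(\ell)+4\eta H^2+5H\omega,\qquad\zeta_k=Y_k^*-\theta^*(\ell)-5H\omega.$$

By (2.2) and (5.5), the expression in braces is at most

$$-5H\omega c(\ell)|I|+(3H+2)\,\omega\big(c(\ell)|I|+1/\hat\alpha\big)\le5H\omega/\hat\alpha.$$

Hence $\theta_v-\theta^*\le b_v+4\eta H^2+10H\omega$ on $\mathbb S$. Remark 2 supplies the lower estimates. ∎

### 5.4 Error Propagation Across Windows

Let $\mathcal B=\sqrt{H^3L_n/s_n}+H\mathcal R(\mathbb S,s_n)$. Since $1/(t\hat\alpha)=\frac25s_m$ and $T\le CtL_n$, the last two terms of (5.8) total at most $C\sqrt{\bar n/\bar m}\,\mathcal B$.

Define $m_i$ by $\bar m_i=2^{i+1}n_0$, and let $r$ be the last index with $m_r\le n$. Apply Lemma 5 on $[m_0,m_1],\dots,[m_r,n]$. Since $\lambda\ge1$, the error added in window $i$ is subsequently multiplied by at most $2\bar m_i/\bar n$. Therefore

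$$E_n\le2H\Big(\frac{2n_0}{\bar n}\Big)^\lambda+C\mathcal B\sum_{i\le r}\sqrt{\frac{\bar m_i}{\bar n}}\le2H\Big(\frac{2n_0}{\bar n}\Big)^\lambda+C\mathcal B.$$

This is (4.2). The same argument with $\mathbb G$ alone omits $\mathcal R$. For $z\in\mathbb D$, (5.2) gives

$$|\Phi\theta_n(z)-q^*(z)|\le\sup_{\mathbb G}|\theta_n-\theta^*|+8H\epsilon.$$

The last term is absorbed because $L_n/s_n\ge\epsilon/2$. This proves (4.1). ∎

## 6 Convergence Rate of the Replay Estimator

The recursions forget old observations, which costs a factor $\lambda H$ in effective sample size. Storing the trajectory avoids this loss. Define

$$\widehat{\mathcal G}_n\theta(\ell)=\frac{\sum_{k<n}\kappa_k(\ell)Y_k(\theta)}{1\vee\sum_{k<n}\kappa_k(\ell)}.$$

This is a $\gamma$-contraction of $\Theta$. Its fixed point $\hat\theta_n$ is obtained by repeated passes through the data and requires no knowledge of $t$ or $c_\wedge$.

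**Theorem 2 (Finite-time convergence of replay).** Under Assumptions 1–3, with probability at least $1-\delta$, for all $n\ge1$,

$$\sup_{\mathbb D}|\Phi\hat\theta_n-q^*|\le C\sqrt{\frac{tH^3L_n}{c_\wedge n}},\qquad\sup_{\mathbb S}|\hat\theta_n-\theta^*|\le C\sqrt{\frac{tH^3L_n}{c_\wedge n}}+CH\,\mathcal R\Big(\mathbb S,\frac{c_\wedge n}t\Big).$$

*Proof.* Fix $n$ and work on the event of Lemmas 1 and 2. Put $\eta=\sqrt{4T/(c_\wedge nH)}$. The claims are trivial unless $\eta\le1/(2H)$, that is, unless $c_\wedge n\ge16TH$. In that case $\eta\ge8T/n\ge8\epsilon$, and (5.1) gives $\sum_{k<n}\kappa_k\ge c_\wedge n/2\ge1$ on $\mathbb G$.

Suppose $\theta\in\Theta$ satisfies $\theta\le\psi(\theta^*)+\eta H$ on $\mathbb G$. Lemma 3 gives

$$\widehat{\mathcal G}_n\theta\le\psi(\theta^*)+\frac{4T}{\eta c_\wedge n}=\psi(\theta^*)+\eta H\quad\text{on }\mathbb G.$$

Such fields thus form a closed invariant set. It contains $\theta^*$, and hence also $\hat\theta_n$. By Lemma 3(i) and Remark 2,

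$$\sup_{\mathbb G}|\hat\theta_n-\theta^*|\le5\eta H^2,\qquad\max_{k<n}|Y_k(\hat\theta_n)-Y_k^*|\le4\eta H^2.$$

The first claim now follows from (5.2).

For the second, we may assume $\omega=\omega(c_\wedge n/t)\le1/8$. For $\ell\in\mathbb S$, (2.2) and (5.5) give

$$\sum_{k<n}\kappa_k(\ell)\ge\tfrac34c(\ell)n\ge1,\qquad\Big|\sum_{k<n}\kappa_k(\ell)(Y_k^*-\theta^*(\ell))\Big|\le4H\omega c(\ell)n.$$

Hence $|\hat\theta_n(\ell)-\theta^*(\ell)|\le4\eta H^2+6H\omega$. ∎

## 7 Lower Bounds

Fix $H\ge2$, an integer $t\ge4$, $c_\wedge\in(0,1/4]$, and integers $1\le d_1\le d_2$. Let $\mathfrak M$ be the class of models satisfying Assumptions 1–3 with these constants and with $|\mathbb A|\le2^{d_1}$ and $|\mathbb L|\le2^{d_2}+1$. An estimator observes $n$ transitions and knows $\gamma$, $\Phi$ and $\kappa$.

**Theorem 3 (Minimax lower bounds).** (i) For every $n\ge1$,

$$\inf_{\hat\theta}\sup_{\mathfrak M}E\|\hat\theta-\theta^*\|\gtrsim\min\bigg\{\frac H{\log(2d_1)},\ \sqrt{\frac t{c_\wedge n}\Big(\frac{H^3d_1}{\log(2d_1)}+H^2d_2\Big)}\bigg\}.$$

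(ii) Let $p>2$ and $n\ge tc_\wedge^{-p}$. Replace the cardinality conditions by $|\mathbb A|=1$ and $\log\mathcal N(\mathbb L,\epsilon)\le\epsilon^{-p}$ for all $\epsilon>0$. Then the minimax risk is $\gtrsim Hc_\wedge^{-1}(t/n)^{1/p}$.

**Theorem 4 (Sharpness for the two recursions).** For either algorithm under Assumption 4, and all $n\ge(Htd_2n_0/c_\wedge)^C$,

$$\sup_{\mathfrak M}E\|\theta_n-\theta^*\|\gtrsim\sqrt{\frac{\lambda t\,(H^4d_1+H^3d_2)}{c_\wedge n}}.$$

The proofs are in Appendices B and C.

With $\delta=1/(n+1)$, Theorems 1 and 2 give bounds in expectation, and $L_n\le C(d_1+\log n)$ on $\mathfrak M$. Their stochastic terms therefore match Theorems 4 and 3(i), respectively, up to logarithmic factors. Theorem 3(ii) matches the entropy term of Theorem 2 up to a constant depending on $p$. In particular, normalization does not change the worst-case dependence on $c_\wedge$.

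## 8 Applications

**Pretrained wide networks.** In the frozen-network architecture of Wang (2026b, Section 8.2), the features satisfy $0\le\phi\le1$. Proposition 3.1 gives $\Lambda(\mathbb Z,\epsilon)=1$. Taking $\mathbb D=\mathbb Z$ in Theorem 1, we obtain

$$\|\Phi\theta_n-q^*\|\le2H\Big(\frac{2n_0}{n+n_0}\Big)^\lambda+C\sqrt{\frac{\lambda tH^4\log(3n/\delta)}{c_\wedge(n+n_0)}}.$$

Given $c_\wedge$, this bound depends neither on the width nor on the number of distinct activation patterns, even with continuous actions. The coverage constant itself may still depend on the architecture.

**Infinite-dimensional latent spaces.** Let $\mathbb X=[0,1]^p$ and let $\mathbb A$ be finite. Let $\mathbb L$ consist of the 1-Lipschitz functions $\ell:\mathbb X\to[1/2,1]$ with the sup metric, and set $\kappa(\ell,(x,a))=\ell(x)$. We may take $c_\wedge=1/2$, and $\log\mathcal N(\mathbb L,\epsilon)$ has order $\epsilon^{-p}$ (Kolmogorov and Tikhomirov, 1959). The earlier bounds do not tend to zero under any admissible metric. For every admissible $\Phi$, Corollary 1.1 gives $\|\theta_n-\theta^*\|=\widetilde O(n^{-1/2})$ when $p=1$, and $O(n^{-1/p})$ when $p\ge3$.

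# Appendices

## A A Bernstein Inequality

Inequalities of this form are known (Paulin, 2015). We include a proof for our setting.

**Lemma 6.** Let $(O_k)$ be stationary, and let $\mu f=0$, $|f|\le b$ and $\varsigma^2=\mu f^2$. For an interval $I$ and $u>0$, with probability at least $1-2e^{-u}$,

$$|\Sigma_I(f)|\le16\varsigma\sqrt{tu|I|}+64btu.$$

On the same event, $|\Sigma_I(f)|\le24b\sqrt{tu|I|}$.

*Proof.* We may assume $\varsigma>0$ and $I\ne\emptyset$. Let $Q$ be the $4t$-step kernel of $(O_k)$. By (2.1), each row of $Q$ is within $1/8$ of $\mu$. For centered $h$, Cauchy–Schwarz gives $|Qh|^2\le\frac18(Qh^2+\mu h^2)$. Thus $\|Qh\|_2\le\frac12\|h\|_2$ in $L^2(\mu)$.

For $0<s\le1/(16b)$, put $g=sf-16s^2\varsigma^2$. Then $|g|\le1/8$ and $\mu g+8\mu g^2\le0$. For any $h\in L^2(\mu)$, write $Qh=\mu h+h_0$. Since $\mu h_0=0$,

$$\begin{aligned}\|e^gQh\|_2^2&=(\mu h)^2\mu(e^{2g})+2(\mu h)\,\mu\big((e^{2g}-1)h_0\big)+\mu(e^{2g}h_0^2)\\&\le(\mu h)^2\,\mu\big(e^{2g}+(e^{2g}-1)^2\big)+4\|h_0\|_2^2\le\|h\|_2^2.\end{aligned}$$

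The last step uses $e^y+(e^y-1)^2\le1+y+4y^2$ for $|y|\le1$.

Consequently, $E\exp\sum_kg(O_k)\le1$ when $k$ runs over one residue class of $I$ modulo $4t$. Jensen's inequality over the classes gives $E\exp\big(\frac1{4t}\sum_Ig(O_k)\big)\le1$. So, with probability at least $1-e^{-u}$,

$$\Sigma_I(f)\le16s\varsigma^2|I|+4tu/s.$$

Take $s=\min\{\sqrt{tu/(4\varsigma^2|I|)},\,1/(16b)\}$, and repeat with $-f$. The last claim follows from $|\Sigma_I(f)|\le b|I|$ and $\min\{|I|,64tu\}\le8\sqrt{tu|I|}$. ∎

## B Proof of Theorem 3

### B.1 Two Families of Models

Fix $d\ge1$, $w\in(0,1/2]$, $r\in(0,1]$ and an unknown vector $u\in[-1/2,1/2]^d$. The states are $o$, $g$ and $(i,\pm)$ for $i\le d$. All rewards equal one, actions do not affect transitions, the behavior policy is uniform, and $X_0=o$. The transition probabilities are

$$P(o,g)=\frac2t\cdot2c_\wedge,\qquad P(o,(i,\pm))=\frac2t\cdot\frac{w(1\pm u_i)}{2d},\qquad P(x,o)=\frac2t\quad(x\ne o),$$

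with all remaining probability on self-loops.

Every state moves to $o$ with probability at least $2/t$. Assumption 2 therefore holds, since $2(1-2/t)^t\le1/2$. Detailed balance gives the stationary state probabilities

$$\mu_b(o)=\frac1{1+2c_\wedge+w}\ge\frac12,\qquad\mu_b(g)=2c_\wedge\mu_b(o),\qquad\mu_b(i,\pm)=\frac{w(1\pm u_i)}{2d}\mu_b(o).$$

For $\sigma\in\{\pm1\}^d$, let $\kappa(\sigma,\cdot)$ equal $1$ at $g$, equal $r$ at the states $(i,\sigma_i)$, and vanish elsewhere. Then $c(\sigma)\ge c_\wedge$. We use two architectures.

- **Model A.** Here $\mathbb A=\mathbb L=\{\pm1\}^d$ and $\Phi\theta(x,a)=\theta(a)\mathbf 1\{x\in\{o,g\}\}$.
- **Model B.** There is one action and $\mathbb L=\{\pm1\}^d\cup\{\star\}$, with $\kappa(\star,\cdot)=\mathbf 1_{\{g\}}$ and $\Phi\theta(x)=\theta(\star)\mathbf 1\{x\in\{o,g\}\}$.

Both satisfy Assumptions 1–3 with $\nu$ uniform. Write $V$ for the common value $V^*(o)=V^*(g)$. The fixed-point equation gives

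$$\theta^*(\sigma)=1+\gamma(1-h_\sigma)V,\qquad h_\sigma=\Big(1-\frac2t\Big)\frac{m_\sigma}{1+m_\sigma},\qquad m_\sigma=\frac{rw}{4c_\wedge}\Big(1+\frac{\langle\sigma,u\rangle}d\Big).\tag{B.1}$$

Call the trajectory with its signs erased the *skeleton*. Its law does not depend on $u$. A *visit* to $i$ is a maximal stay in $\{(i,+),(i,-)\}$. Given the skeleton, the visits carry independent signs, with mean $u_i$ for visits to $i$.

Let $N_i$ be the number of visits to $i$ begun by time $n$. Each step begins one with conditional probability at most $2w/(td)$. Hence

$$E\binom{N_i}j\le\frac{N^j}{j!},\qquad N:=\frac{2nw}{td}.\tag{B.2}$$

### B.2 The Entropy Term

Use Model B with $rw\le2c_\wedge$. Then $V=H$ and $m_\sigma\le3/4$. Choosing $\sigma$ to match the signs of $u-u'$ in (B.1) gives

$$\|\theta_u^*-\theta_{u'}^*\|\gtrsim\frac{Hrw}{c_\wedge}\cdot\frac{\|u-u'\|_1}d.$$

Restrict $u$ to $\{\pm b\}^d$, where $b=\frac14\min\{1,N^{-1/2}\}$. Changing one coordinate gives Kullback–Leibler divergence at most $3b^2N\le3/16$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator has $\max_uE\|\hat u-u\|_1\gtrsim bd$. Apply this to the $\hat u$ whose fixed point is nearest to $\hat\theta$. We obtain

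$$\max_uE\|\hat\theta-\theta_u^*\|\gtrsim\frac{Hrw}{c_\wedge}\min\bigg\{1,\sqrt{\frac{td}{nw}}\bigg\}.\tag{B.3}$$

The choice $d=d_2$, $r=1$, $w=2c_\wedge$ gives the $d_2$ term in part (i).

For part (ii), take $d=\lceil n/t\rceil$, $w=1/2$ and $r=(2d)^{-1/p}\le c_\wedge$. The latent space has $\rho_\kappa$-diameter $r$, and $\log|\mathbb L|\le2d=r^{-p}$. So the entropy condition holds, and (B.3) proves the claim.

### B.3 The Branching Term

Use Model A with $d=d_1$, $r=1$ and $w=2c_\wedge/H$. Then

$$V=\max_\sigma\theta^*(\sigma)=\frac1{1-\gamma+\gamma\min_\sigma h_\sigma}\ge\frac{2H}3,\qquad\min_\sigma m_\sigma=\frac{1-\|u\|_1/d}{2H}.$$

Thus $V$ is an increasing function of $\|u\|_1/d$ with derivative $\gtrsim H$. It suffices to bound the risk of estimating $\|u\|_1/d$ and multiply by $H$.

We use Cai and Low (2011, Lemma 1), together with Bernstein's lower bound for polynomial approximation of $|y|$ recalled there. For each even $K\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree through order $K$ and which satisfy

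$$\int|y|\,d\nu_1-\int|y|\,d\nu_0\gtrsim1/K.$$

Let $K$ be the least even integer above $\log(8d)$, and let $b=\min\{1/2,\sqrt{K/(e^3N)}\}$. Define two priors by drawing the $u_i/b$ independently from $\nu_0$ or from $\nu_1$.

Given the skeleton, the signs $\varepsilon_j$ at index $i$ have density $\int\prod_j(1+by\varepsilon_j)\,\nu_s(dy)$, for $s=0,1$, with respect to uniform signs. By Parseval's identity and (B.2), the expected squared $L^2$ distance between these densities is at most

$$4\sum_{j>K}b^{2j}E\binom{N_i}j\le4\sum_{j>K}\Big(\frac{eNb^2}j\Big)^j\le e^{-2K}.$$

Summing the $L^1$ distances over $i$ shows that the two laws of the data are within $de^{-K}\le1/8$ in total variation.

The prior means of $\|u\|_1/d$ differ by some $\Delta\gtrsim b/K$, and its standard deviations are at most $b/\sqrt d$. Suppose $d$ exceeds a suitable absolute constant. By Chebyshev's inequality, each prior then puts mass at least $7/8$ within $\Delta/4$ of its mean. Test between the priors by thresholding an estimator at the midpoint of the means. The two testing errors sum to at least $15/16$. Hence, under one prior, the estimation error is at least $\Delta/4$ with probability at least $1/4$. The risk for $\theta^*$ is therefore

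$$\gtrsim\frac{Hb}K\gtrsim\min\bigg\{\frac HK,\sqrt{\frac{tH^3d}{c_\wedge nK}}\bigg\}.$$

If $d_1$ is below the absolute constant, use $d=1$ and the two points $u=0$ and $u=\frac14\min\{1,N^{-1/2}\}$. The divergence of the second law from the first is at most $1/16$, so the same testing argument gives the same order. Combining this with Section B.2 proves part (i). ∎

## C Proof of Theorem 4

Take $u=0$ and $r=1$. Use Model A with $(d,w)=(d_1,2c_\wedge/H)$ and Model B with $(d,w)=(d_2,2c_\wedge)$. Within either model, the quantities $c=c(\sigma)\in[c_\wedge,3c_\wedge]$, $h=h_\sigma$, $m=m_\sigma$ and $\theta^*(\sigma)$ do not depend on $\sigma$.

Put $\gamma'=\gamma(1-h)$. Let $\beta=\alpha c$ for (U) and $\beta=\alpha$ for (N), so that $\lambda H\le\beta\le n_0$. At time $v\ge2$, the notation $\widetilde O$ hides a fixed polynomial in $Htdn_0/c_\wedge$ and $\log v$.

### C.1 Linearization

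Define

$$\Delta_k=\theta_k-\theta^*,\qquad W_k=\max_a\Phi\theta_k(g,a)-V,\qquad\iota_k=\mathbf 1\{X_{k+1}\in\{o,g\}\},$$

and $e_k=Y_k^*-\theta^*(\sigma)=\gamma V(\iota_k-1+h)$. Let $U_k=0$ for (U) and $U_k=c/\tilde c_k-1$ for (N). At each coordinate $\sigma$, the recursion is exactly

$$\Delta_{k+1}=\Delta_k+\frac\beta{\bar k+1}\Big(\frac{\kappa_ke_k}c+\gamma'W_k-\Delta_k+\frac{\xi_k}c\Big),$$

where

$$\xi_k=\kappa_ke_kU_k+(\gamma\kappa_k\iota_k-c\gamma')W_k-(\kappa_k-c)\Delta_k+\kappa_kU_k(\gamma\iota_kW_k-\Delta_k).$$

Each of the first three terms is a centered function of $O_k$ times one of $U_k,W_k,\Delta_k$. These three factors have increments $\widetilde O(1/(k+1))$.

Apply Theorem 1 and Lemma 6, discarding an initial segment as in Lemma 2. With probability at least $1-v^{-2}$, uniformly in $\sigma$, the three factors are $\widetilde O((k+1)^{-1/2})$ for $k\le v$. On the same event, the centered functions have sums $\widetilde O(\sqrt{|I|})$ over all intervals $I\subseteq[0,v)$.

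Cut $[0,v)$ into blocks of length $B=\lceil v^{1/3}\rceil$, and freeze the three factors at the start of each block. The frozen terms total $\widetilde O(\sqrt B+\sqrt{v/B})$, and freezing costs $\widetilde O(B)$. The fourth term of $\xi_k$ totals $\widetilde O(1)$. Hence

$$\max_\sigma\max_{I\subseteq[0,v)}\Big|\sum_{k\in I}\xi_k\Big|=\widetilde O(v^{1/3}).$$

Unroll the recursion using the weights

$$p_k=\frac\beta{\bar k+1}\prod_{j=k+1}^{v-1}\Big(1-\frac\beta{\bar j+1}\Big).$$

They are nondecreasing in $k$ and at most $\beta/\bar v$, so (5.6) controls $\sum_kp_k\xi_k$. The initial error is multiplied by at most $n_0/\bar v$.

Let $\chi_i$ equal $\pm1$ at $(i,\pm)$ and zero elsewhere. Then $\kappa_k(\sigma)$ equals its average over $\sigma$ plus $\frac12\sum_i\sigma_i\chi_i(X_k)$. All terms are $\widetilde O(1)$ on the exceptional event, so

$$E\max_\sigma\Big|\Delta_v(\sigma)-\Gamma_v-\Xi_{v,0}-\sum_{i=1}^d\sigma_i\Xi_{v,i}\Big|=\widetilde O(v^{-2/3}),\tag{C.1}$$

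where

$$\Gamma_v=\gamma'\sum_{k<v}p_kW_k,\qquad\Xi_{v,i}=\frac1{2c}\sum_{k<v}p_k\chi_i(X_k)e_k,$$

and $\Xi_{v,0}$ is the average over $\sigma$ of $c^{-1}\sum_kp_k\kappa_k(\sigma)e_k$. By (2.1) and (2.2), $E\Xi_{v,0}=\widetilde O(1/v)$.

### C.2 Size of the Fluctuations

Given the skeleton, $\Xi_{v,i}=\sum_j\varepsilon_jy_j$. Here the $\varepsilon_j$ are independent uniform signs, and $y_j$ is the sum of $p_ke_k/(2c)$ over the times $k<v$ in the $j$th visit to $i$.

Let $I=[v-\lfloor v/(2\beta)\rfloor,v)$, and let $\sum'$ run over the $M$ visits to $i$ that begin in $I$. When $M\ge1$, the Khintchine and Cauchy–Schwarz inequalities give

$$E\big[\,|\Xi_{v,i}|\ \big|\ \text{skeleton}\big]\gtrsim\Big(\sum_jy_j^2\Big)^{1/2}\ge\frac{|\sum'y_j|}{\sqrt M}.$$

For $v\ge4n_0$ we have $\sum_Ip_k\ge1-e^{-1/8}$. Also,

$$\big|\mu(|\chi_i|\,e)\big|=\mu_b(o)\,\frac wd\,\gamma V\,\frac{1-2/t}{1+m}\gtrsim\frac{wH}d.$$

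Visit lengths are geometric, so with high probability all are $\widetilde O(1)$. Together with Lemma 6 and (5.6), this shows that, with probability at least $1/2$,

$$\sum\nolimits'y_j=\frac{\mu(|\chi_i|\,e)}{2c}\sum_{k\in I}p_k+\widetilde O(v^{-1/2}),\qquad M\le\frac{vw}{\beta td}+\widetilde O(\sqrt v).$$

Consequently, for all $v$ above a threshold $v_0$ that is polynomial in $Htdn_0/c_\wedge$,

$$E\sum_{i=1}^d|\Xi_{v,i}|\gtrsim\frac{S}{\sqrt v},\qquad S:=\frac{\sqrt{\lambda H^3twd}}{c_\wedge}.\tag{C.2}$$

Enlarge $v_0$, still polynomially, so that the remainder in (C.1) and $|E\Xi_{v,0}|$ are small fractions of this lower bound.

In Model B, use $\|\Delta_n\|\ge\frac12\max_\sigma(\Delta_n(\sigma)-\Delta_n(-\sigma))$. Then (C.1) and (C.2) give

$$E\|\Delta_n\|\gtrsim\sqrt{\frac{\lambda tH^3d_2}{c_\wedge n}}.$$

### C.3 Amplification by the Maximum

In Model A, $W_v=\max_\sigma\Delta_v(\sigma)$. By (C.1) and (C.2), there is $S'\gtrsim S$ such that

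$$EW_v\ge E\Gamma_v+S'/\sqrt n\qquad(v_0\le v\le n).$$

Moreover, $\Gamma_{v+1}=\Gamma_v+\frac\beta{\bar v+1}(\gamma'W_v-\Gamma_v)$. Hence $z_v=E\Gamma_v-\gamma'S'/((1-\gamma')\sqrt n)$ satisfies

$$z_{v+1}\ge\Big(1-\frac{\beta(1-\gamma')}{\bar v+1}\Big)z_v\qquad(v_0\le v<n).$$

Since $1\le\beta(1-\gamma')\le n_0$, we obtain $z_n\ge-|z_{v_0}|\,\bar v_0/\bar n=-\widetilde O(1/n)$. Finally, $1-\gamma'\le3/(2H)$, so for $n$ above a polynomial threshold,

$$E\|\Delta_n\|\ge EW_n\ge\frac{S'}{(1-\gamma')\sqrt n}-\widetilde O(1/n)\gtrsim\sqrt{\frac{\lambda tH^4d_1}{c_\wedge n}}.$$

Taking the worse of the two models completes the proof. ∎
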